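# Survival Analysis with Neighborhood-Based Shrinkage: Triangles and the Lovász Number of the Predictor Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much Cox regression can gain from the neighborhoods of a predictor graph. Each coefficient is to be estimated from the outcomes, its own predictor, and the adjacent predictors. For Gaussian predictors and effects of order $n^{-1/2}$, these data suffice to reproduce the unregularized Cox estimator asymptotically. We prove that they suffice to dominate it if and only if the graph contains a triangle. We then study the price of tuning a shrinkage estimator from neighborhoods. For the center of shrinkage, the minimax regret on every graph is the value of a semidefinite program. On vertex-transitive graphs, its leading coefficient under weak shrinkage is exactly the Lovász number. For the amount of shrinkage, we give a lower bound and an explicit estimator that match up to constants on ring, Erdős–Rényi, and community graphs. With $d$ neighbors per predictor, the regret per coefficient has order $1/d$ on a ring, but $1/\sqrt d$ on a random graph.

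## 1 Introduction

Survival studies often record many correlated predictors, whose conditional dependence can be summarized by a graph $G$. Xie, He, Keskinocak and Xie [27], following Yu and Liu [28], penalize the Cox partial likelihood by a latent group lasso whose groups are the neighborhoods of $G$. Their justification is the identity $\beta_0=\Omega\Sigma_{xy}$, where $\Omega$ is the precision matrix of the predictors and $\Sigma_{xy}$ lists their marginal associations with survival. Since $\Omega$ is supported on the graph, each coefficient is determined by the marginal associations in its own neighborhood. They argue that neighboring variables should therefore be estimated jointly, and they report gains on random, ring, and community graphs.

This raises the question of what neighborhood information is worth by itself. Call an estimator a *neighborhood estimator* if its $j$-th coordinate uses only the outcomes and the predictors in the neighborhood of $j$. For weak effects, the identity above places the unregularized Cox estimator asymptotically in this class. Can another member of the class be uniformly better? How close can it come to an optimally tuned shrinkage estimator?

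One might expect the answers to depend on the sizes of the neighborhoods, since Stein's phenomenon begins in dimension three. We show that size does not decide either question.

1. Uniform improvement is possible exactly when $G$ contains a triangle. It is impossible on a ring with more than three nodes, and on every bipartite graph, however dense.
2. The minimax regret for learning the center of shrinkage has an exact formula on every graph. Its leading coefficient lies between $p/\vartheta(\bar G)$ and $\vartheta(G)$, where $\vartheta$ is the Lovász number and $\bar G$ is the complement.
3. For well-conditioned designs, the regret for learning the amount of shrinkage is at least of order $p/\vartheta(\bar G)$. An explicit estimator attains this order on the three graph families of [27].

One line of related work studies graph penalties [14, 25, 27, 28]. It analyzes particular estimators, whereas our lower bounds cover all neighborhood estimators. Another line studies shrinkage from nearby coordinates, in disease mapping [18] and in wavelet estimation [7]. Closest to our question are Cai's lower bounds on the number of coordinates that an adaptive estimator must pool [6], and the admissibility results of Brown and Zhao [5] for disjoint blocks. Disjoint blocks correspond to disjoint cliques, and counting pooled coordinates cannot distinguish a ring from a random graph of the same degree. The theory of compound regret [19, 21] allows every coordinate to use all the data. To our knowledge, neither the triangle criterion nor the role of the Lovász number in shrinkage has appeared before.

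Our results concern fixed $p$ as $n\to\infty$, with Gaussian predictors and independent censoring. Within the resulting limit experiment, the bounds are non-asymptotic in $p$.

Section 2 gives the preliminaries, and Section 3 defines the estimators. Section 4 states the main results, which Section 5 evaluates on specific graphs. Section 6 discusses their scope. The proofs are in the appendix.

### 1.1 Earlier Work on the Techniques

Our admissibility proof adapts Stein's differential inequality argument in dimension two [23], which Brown [4] connected with recurrence. The new step is a two-dimensional family of parameters that works for a neighborhood of any size. The improvement on a triangle is a version of the estimators of James and Stein [15] and Berger [3]. We use local asymptotic risk as in Hansen [13].

Optimality of linear rules in quadratic team problems goes back to Radner [20], with a minimax version in [10]. Our lower bounds turn Lovász's orthonormal representations [17] into priors and dual certificates. One upper bound uses the entropy splitting argument of [9]. The order of the Lovász number of a random graph is known from [8, 16].

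## 2 Preliminaries

### 2.1 Cox Model and Predictor Graph

We observe independent copies $(y_i,\delta_i,x_i)$, $i=1,\dots,n$, of $y=\min(T,C)$, $\delta=1\{T\le C\}$ and $x\in\mathbb R^p$. Given $x$, the event time $T$ has hazard $h_0(t)\exp(\beta_0^\top x)$. Write $H_0(t)=\int_0^t h_0$. The unregularized Cox estimator maximizes

$$
\ell(\beta)=\sum_{i=1}^n\delta_i\Big\{\beta^\top x_i-\log\sum_{l:\,y_l\ge y_i}\exp(\beta^\top x_l)\Big\}.
$$

The graph $G$ has nodes $1,\dots,p$. The neighborhood $\mathcal N_j$ consists of $j$ and the nodes adjacent to it. Let $\mathcal M_G$ be the set of real matrices, not necessarily symmetric, with $W_{jk}=0$ whenever $k\notin\mathcal N_j$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $J=\mathbf 1\mathbf 1^\top$.

### 2.2 The Lovász Number

Let $\mathcal Y_G$ be the set of symmetric matrices with $Y_{jk}=1$ whenever $j=k$ or $j,k$ are nonadjacent. Define

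$$
\vartheta(G)=\min_{Y\in\mathcal Y_G}\lambda_{\max}(Y),\qquad
\varphi(G)=\min_{Y\in\mathcal Y_G}\|Y\|,\qquad
\varphi^*(G)=\min_{\mathcal P}\sum_{B\in\mathcal P}\varphi(G[B]).
$$

The last minimum is over partitions of the nodes, and $G[B]$ is the induced subgraph. The first quantity is the Lovász number [17, Theorem 3]. A close variant of the second appears in [12]. A clique has $\varphi=1$.

An *orthonormal representation* of $G$ is a family of unit vectors $v_j$ that are orthogonal for distinct nonadjacent nodes. Let $\mathrm{TH}(G)$ be the set of $s\in\mathbb R_+^p$ such that $\sum_j s_j\langle e,v_j\rangle^2\le1$ for every such representation and every unit vector $e$. We use the following published facts.

- **(L1)** If $G$ is vertex-transitive, then $\vartheta(G)\vartheta(\bar G)=p$ [17, Theorem 8].
- **(L2)** We have $\vartheta(G)=\max\{\mathbf 1^\top s:s\in\mathrm{TH}(G)\}$ [11].
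- **(L3)** If $r\ge0$ and $r^\top s\le1$ for all $s\in\mathrm{TH}(G)$, then $r_j=\langle e,v_j\rangle^2$ for some orthonormal representation of $G$ and some unit vector $e$ [11].

Finally, we introduce

$$
\mathcal W_G=\{W\in\mathcal M_G:\ W\mathbf 1=\mathbf 1,\ \|I-W\|\le1\},\qquad
t(G)=\min_{W\in\mathcal W_G}\operatorname{tr}W.
$$

Thus $t(G)$ is the fewest degrees of freedom of a linear smoother that uses only neighborhoods, preserves constants, and has a nonexpansive residual map.

## 3 Neighborhood-Based Shrinkage for the Cox Model

A *neighborhood estimator* is an estimator $\widehat\beta$ such that each $\widehat\beta_j$ is a measurable function of

$$
\mathcal D_j=\{(y_i,\delta_i,x_{i,\mathcal N_j})\}_{i=1}^n.
$$

A *neighborhood rule* is a measurable map $g:\mathbb R^p\to\mathbb R^p$ such that $g_j(u)$ depends only on $u_{\mathcal N_j}$.

**Remark 1 (Motivation for Neighborhood Estimators).** Suppose $x\sim N(0,\Sigma)$ and $\Omega=\Sigma^{-1}\in\mathcal M_G$. The equation $\Omega\Sigma=I$ shows that row $j$ of $\Omega$, restricted to $\mathcal N_j$, is row $j$ of $(\Sigma_{\mathcal N_j\mathcal N_j})^{-1}$. Also, coordinate $k$ of the score $\nabla\ell(0)$ involves only predictor $k$. Hence $\mathcal D_j$ suffices to estimate coordinate $j$ of $\Omega\nabla\ell(0)$, a sample analogue, up to scale, of the product $\Omega\Sigma_{xy}$ in [27, Remark 1].

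Let $D=\sum_i\delta_i$ and $\widehat U=\nabla\ell(0)/\sqrt D$. Let $\widehat\omega_j$ be row $j$ of the inverse sample covariance of the predictors in $\mathcal N_j$. Every neighborhood rule gives a neighborhood estimator

$$
\widehat\beta^{\,g}_j=D^{-1/2}\big\{\widehat\omega_j\widehat U_{\mathcal N_j}+g_j(\widehat U)\big\},
\tag{1}
$$

which we set to zero when it is undefined. We use three rules.

**Shrinkage on triangles.** For a triangle $B$, put

$$
g^B_j(u)=-\frac{u_j\,1\{j\in B\}}{1+|u_B|^2}.
\tag{2}
$$

The rule is the average of $g^B$ over all triangles of $G$.

**Learning the center.** For $a>0$ and $W\in\mathcal M_G$, put

$$
g^W(u)=-a(u-Wu).
\tag{3}
$$

**Learning the amount.** Choose $Y\in\mathcal Y_G$ with $\|Y\|=\varphi(G)$, and let $\nu=16\varphi(G)/p$. If $\nu\ge1$, put $g=0$. Otherwise put

$$
g_j(u)=-\frac{\psi(u_j)}{\max(1,S_j)},\qquad
\psi(z)=\frac{z}{\sqrt{1+\nu z^2}},\qquad
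S_j=\frac1p\sum_k(1-Y_{jk})\psi(u_k)^2.
\tag{4}
$$

Only the nodes adjacent to $j$ contribute to $S_j$. The function $\psi$ prevents a few large scores from distorting many neighborhoods. Rule (4) can also be applied separately to each block $G[B]$ of a partition, with $|B|$ in place of $p$.

## 4 Theoretical Guarantees

**Assumption 1 (Censoring).** The censoring time is independent of $(T,x)$, with $C\le1$ and $\mathbb P(C=1)>0$. Also $0<H_0(1)<\infty$.

**Assumption 2 (Predictor graph).** The predictors satisfy $x\sim N(0,\Sigma)$, with $\Sigma_{jj}=1$ and $\Omega=\Sigma^{-1}\in\mathcal M_G$.

Both assumptions hold throughout, and we write $L=\|\Sigma\|$. Edges with zero partial correlation are allowed. The results therefore also cover wider neighborhoods, by replacing $G$ with one of its powers.

Let $\pi_0>0$ be the event probability when $\beta_0=0$. We consider $\beta_0=\gamma/\sqrt{n\pi_0}$ with $\gamma\in\mathbb R^p$ arbitrary, and define the asymptotic risk

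$$
\mathrm{AR}(\gamma,\widehat\beta)=\lim_{M\to\infty}\limsup_{n\to\infty}
\mathbb E\min\{M,\ n\pi_0|\widehat\beta-\beta_0|^2\}.
$$

The vector $c=\Sigma\gamma$ is the rescaled vector of marginal associations. For $U\sim N(c,\Sigma)$, define the excess risk of a rule by

$$
\Delta(c,g)=\mathbb E|\Omega U+g(U)-\gamma|^2-\operatorname{tr}\Omega.
$$

**Theorem 1 (Reduction to Neighborhood Rules).** *The unregularized Cox estimator has asymptotic risk $\operatorname{tr}\Omega$ for every $\gamma$. Moreover:*

1. *For every sequence of neighborhood estimators, there is a neighborhood rule $g$ with $\mathrm{AR}(\gamma,\widehat\beta)\ge\operatorname{tr}\Omega+\Delta(\Sigma\gamma,g)$ for all $\gamma$.*
2. *For every continuous neighborhood rule $g$, the estimator (1) has $\mathrm{AR}(\gamma,\widehat\beta^{\,g})=\operatorname{tr}\Omega+\Delta(\Sigma\gamma,g)$ for all $\gamma$.*

The lower bounds below therefore apply to all neighborhood estimators, even those that know $\Sigma$, $h_0$ and the censoring law. The upper bounds are attained by (1), since rules (2)–(4) are continuous.

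We say that an estimator *dominates* another if its asymptotic risk is never larger and is smaller for some $\gamma$.

**Theorem 2 (Triangle Criterion).** *Some neighborhood estimator dominates the unregularized Cox estimator if and only if $G$ contains a triangle. More precisely:*

1. *If a neighborhood rule has $\Delta(c,g)\le0$ for all $c$, then $g_j=0$ almost everywhere for every node $j$ that lies in no triangle.*
2. *If $G$ contains a triangle, the average of the rules (2) has $\Delta(c,g)<0$ for all $c$. It modifies every coordinate that lies in a triangle.*

For a complete graph, this is Stein's threshold $p\ge3$. On other graphs, a predictor may have arbitrarily many neighbors and still admit no modification without a loss somewhere.

We next allow some loss and ask how well a rule can be tuned. The benchmarks are

$$
g^{a,b}(u)=-a(u-b\mathbf 1),\qquad
\Delta(c,g^{a,b})=a^2\big(p+|c-b\mathbf 1|^2\big)-2ap.
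\tag{5}
$$

When $\Sigma=I$ and $0\le a\le1$, these give ridge estimators centered at $b\mathbf 1$. For general $\Sigma$ and $0<a<1/L$, they give the Bayes estimators for $c\sim N(b\mathbf 1,a^{-1}I-\Sigma)$. Each benchmark is a neighborhood rule, but its best tuning depends on all of $c$. Define the minimax regrets

$$
\mathcal R_{\rm cen}(a)=\inf_g\sup_c\Big\{\Delta(c,g)-\min_b\Delta(c,g^{a,b})\Big\},\qquad
\mathcal R_{\rm amt}=\inf_g\sup_c\Big\{\Delta(c,g)-\min_a\Delta(c,g^{a,0})\Big\}.
$$

Both infima run over all neighborhood rules, including nonlinear ones.

**Theorem 3 (Regret for the Center).** *For every graph and every $a>0$,*

$$
\mathcal R_{\rm cen}(a)=\min_{W\in\mathcal W_G}
\Big\{2a\operatorname{tr}W-a^2\operatorname{tr}\big[\Sigma(W+W^\top-W^\top W)\big]\Big\},
\tag{6}
$$

*and rule (3) with a minimizing $W$ is minimax. Moreover,*

$$
2a(1-aL)\,t(G)\le\mathcal R_{\rm cen}(a)\le2a\,t(G),
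\qquad
\frac p{\vartheta(\bar G)}\le t(G)\le\vartheta(G).
\tag{7}
$$

*In particular, on every vertex-transitive graph, $\mathcal R_{\rm cen}(a)/(2a)\to\vartheta(G)$ as $a\downarrow0$.*

The upper bound $2a\,t(G)$ holds for the matrix of smallest trace, which does not depend on $\Sigma$. The coefficient $t(G)$ is also the same for every covariance matrix compatible with the graph.

**Theorem 4 (Regret for the Amount).** *For every graph,*

$$
\frac{p}{100\,L\,\vartheta(\bar G)}\le\mathcal R_{\rm amt}\le100\,\varphi^*(G).
$$

*The upper bound holds for rule (4) applied to the blocks of an optimal partition. This rule does not depend on $\Sigma$.*

No bound on $c$ is required. The lower bound uses a prior under which every score is independent of its neighbors, while the total signal strength fluctuates. The oracle benefits from that fluctuation, but no neighborhood rule can. The Lovász number determines how large the construction can make it.

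## 5 Examples

We now evaluate the bounds on the graph families used in [27], and on triangle-free expanders.

**Corollary 1 (Sharp Orders).** *Let $L$ be bounded and $0<a\le1/(2L)$. In each case below, $\mathcal R_{\rm cen}(a)/a$ and $\mathcal R_{\rm amt}$ both have the stated order. The constants depend only on the bound for $L$ and, in case (c), on the number of communities. In cases (b) and (c), we assume $p\rho(1-\rho)\ge\log p$, and the conclusion holds with probability tending to one as $p\to\infty$.*

| | Predictor graph | Order |
|---|---|---|
| (a) | Ring, with each node joined to its $d$ nearest nodes, $d$ even and $2\le d<p$ | $p/d$ |
| (b) | Erdős–Rényi graph with edge probability $\rho$ | $\sqrt{p(1-\rho)/\rho}$ |
| (c) | Nodes partitioned into a fixed number of communities, with independent edges of probability $\rho$ within and at most $\rho$ between them | $\sqrt{p(1-\rho)/\rho}$ |
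| (d) | Triangle-free $d$-regular graph whose adjacency eigenvalues on $\mathbf 1^\perp$ lie in $[-2\sqrt d,2\sqrt d]$ | $p/\sqrt d$ |

### 5.1 Sparse Graph

For $\rho\le1/2$ and $d=p\rho$, the order in (b) is $p/\sqrt d$. Thus $d$ random neighbors are worth about $\sqrt d$ neighbors on a ring.

Rule (4) also goes beyond the guarantee of blockwise James–Stein estimation, which pays a constant for each clique in a partition. At $\rho=1/2$, the largest clique has order $\log p$, so that guarantee is no better than $p/\log p$. The minimax regret has order $\sqrt p$.

Case (d) separates exact from approximate domination. With $\Sigma=I$, Theorem 2 forbids any uniform improvement on the risk $p$. Yet rule (4) has risk $O(p/\sqrt d)$ at $\gamma=0$, and risk at most $p\{1+O(1/\sqrt d)\}$ everywhere.

### 5.2 Ring Graph

On the ordinary ring with $p\ge4$, no neighborhood estimator dominates the Cox estimator. Theorem 3 and Lovász's values for cycles [17] give

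$$
\lim_{a\downarrow0}\frac{\mathcal R_{\rm cen}(a)}{2a}=
\begin{cases}
p/2,&p\text{ even},\\[2pt]
\dfrac{p\cos(\pi/p)}{1+\cos(\pi/p)},&p\text{ odd}.
\end{cases}
$$

For five predictors the limit is $\sqrt5$. Averaging the rules that pool adjacent pairs gives $5/2$.

### 5.3 Graph with Communities

If the communities are cliques, both regrets stay bounded as $p$ grows. If each internal edge is instead present with probability $0.9$, they grow as $\sqrt p$, although each predictor still sees about nine tenths of its community.

## 6 Conclusion and Discussions

For weak effects in the Cox model, neighborhood data allow uniform improvement exactly when the predictor graph has a triangle. The cost of tuning from these data is described by semidefinite parameters of the graph, and it can differ greatly between graphs of equal degree.

In the limit experiment, the graph regularizer of [27] with fixed tuning is a neighborhood estimator when $G$ is a disjoint union of cliques. In general it is not, because the optimization and the cross-validation carry information across the graph. Our lower bounds do not constrain that estimator. They identify gains that require information from outside the neighborhoods: with unrestricted data, both regrets are bounded in $p$.

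Theorems 2 and 3 are exact for every graph. We have shown that the bounds of Theorem 4 match on the families of Corollary 1, but have not determined the order of $\mathcal R_{\rm amt}$ on every graph. Covariate-dependent censoring is also left open, since the inverse information matrix then need not be supported on $G$.

## Appendix A: Proofs

For a rule with finite risk, expanding the square gives

$$
\Delta(c,g)=\mathbb E|g(U)|^2+2\,\mathbb E\big[(U-c)^\top\Omega g(U)\big].
\tag{8}
$$

For Lipschitz $g$, Gaussian integration by parts [24] turns this into

$$
\Delta(c,g)=\mathbb E\big[|g(U)|^2+2\operatorname{div}g(U)\big].
\tag{9}
$$

We first give four lemmas.

**Lemma 1.** *There is a symmetric matrix $K$ with unit diagonal, with $K_{jk}=0$ on the edges of $G$, and with $K\succeq J/\vartheta(\bar G)$.*

*Proof.* Take $Y\in\mathcal Y_{\bar G}$ with $\lambda_{\max}(Y)=\vartheta(\bar G)$. It equals one on the diagonal and on the edges of $G$. Put $K=I+(J-Y)/\vartheta(\bar G)$. ∎

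**Lemma 2.** *We have $p/\vartheta(\bar G)\le t(G)\le\vartheta(G)\le\varphi^*(G)$.*

*Proof.* If $W\in\mathcal W_G$, then $\|I-W\|\le1$ implies $W+W^\top\succeq0$. With $K$ from Lemma 1,

$$
\operatorname{tr}W=\operatorname{tr}(WK)\ge\frac{\mathbf 1^\top W\mathbf 1}{\vartheta(\bar G)}=\frac p{\vartheta(\bar G)}.
$$

For the second inequality, let $s$ maximize $\sum_j\log s_j$ over $\mathrm{TH}(G)$. This set is compact and convex and contains $\mathbf 1/p$, so $s$ exists and is positive. First-order optimality gives $\sum_j s'_j/(ps_j)\le1$ for all $s'\in\mathrm{TH}(G)$. By (L3), after changing signs if necessary, there are an orthonormal representation $(v_j)$ and a unit vector $e$ with $\langle e,v_j\rangle=(ps_j)^{-1/2}$.

Let $W$ be the Gram matrix of the vectors $\sqrt{s_j}\,v_j$. Then $W\in\mathcal M_G$, and $\operatorname{tr}W=\sum_js_j\le\vartheta(G)$ by (L2). The definition of $\mathrm{TH}(G)$ gives $\sum_js_jv_jv_j^\top\preceq I$, so $0\preceq W\preceq I$. Also

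$$
\mathbf 1^\top W\mathbf 1\ge\Big\langle e,\sum_j\sqrt{s_j}\,v_j\Big\rangle^2=p.
$$

Since $I-W\succeq0$, this forces $W\mathbf 1=\mathbf 1$. Hence $W\in\mathcal W_G$.

Finally, an orthonormal representation of $G[B]$ extends to one of $G$ by adding new orthogonal directions. Thus $s\in\mathrm{TH}(G)$ implies $s_B\in\mathrm{TH}(G[B])$. By (L2), every partition satisfies $\vartheta(G)\le\sum_B\vartheta(G[B])\le\sum_B\varphi(G[B])$. ∎

**Lemma 3.** *For every $u\in\mathbb R^p$ and $\alpha\in[0,1]$, rule (4) satisfies*

$$
|g(u)|^2+2\operatorname{div}g(u)\le\alpha^2|u|^2-2\alpha p+97\varphi(G).
$$

*Proof.* Put $\mu=\varphi(G)/p$, so that $\nu=16\mu$. If $\nu\ge1$, then $g=0$ and $2p\le32\varphi(G)$, which proves the claim. Assume $\nu<1$.

Write $\langle\cdot\rangle$ for the average over $j$, and set

$$
P_j=\psi(u_j)^2\le\frac1\nu,\quad
a_j=\frac1{\max(1,S_j)},\quad
m=\langle P\rangle,\quad v=\langle P^2\rangle,\quad M=\max(1,m).
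$$

The statistic $S_j$ does not involve $u_j$, and $\psi'(u_j)=(1-\nu P_j)^{3/2}\ge1-\tfrac32\nu P_j$. Therefore

$$
\frac{|g|^2+2\operatorname{div}g}{p}\le\langle a^2P\rangle-2\langle a\rangle+3\nu\langle aP\rangle.
\tag{10}
$$

Let $z_j=|S_j-m|/M$. Since $S-m\mathbf 1=-YP/p$, we have $\langle z^2\rangle\le\mu^2v/M^2$. Also $|\max(1,S_j)-M|\le Mz_j$. If $z_j\le1/2$, then $Ma_j\le(1-z_j)^{-1}$. If $z_j>1/2$, then $a_j\le1\le4z_j^2$. In both cases,

$$
a_j^2\le\frac{1+6z_j}{M^2}+4z_j^2,\qquad
\frac{1-z_j}{M}\le a_j\le\frac2M+4z_j^2.
$$

Using the Cauchy–Schwarz inequality, $P_j\le1/\nu$, $M\ge1$ and $2\sqrt v\le1+v$, we obtain

$$
\begin{aligned}
\langle a^2P\rangle&\le\frac m{M^2}+\Big(6\mu+\frac{4\mu^2}{\nu}\Big)\frac v{M^2},\\
-2\langle a\rangle&\le-\frac2M+\mu+\mu\frac v{M^2},\\
3\nu\langle aP\rangle&\le6\nu+12\mu^2\frac v{M^2}.
\end{aligned}
$$

Since $\mu<1/16$, we have $7\mu+4\mu^2/\nu+12\mu^2\le8\mu=\nu/2$. Thus (10) is at most

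$$
\frac m{M^2}-\frac2M+\frac{\nu v}{2M^2}+97\mu.
\tag{11}
$$

On the other hand, $u_j^2=P_j/(1-\nu P_j)\ge P_j+\nu P_j^2$, and $\nu v\le m\le M$. Hence

$$
\begin{aligned}
\alpha^2\langle u^2\rangle-2\alpha
&\ge\alpha^2(M+\nu v)-2\alpha-(M-m)\\
&\ge-\frac1{M+\nu v}-(M-m)\\
&\ge-\frac1M+\frac{\nu v}{2M^2}-(M-m).
\end{aligned}
$$

Either $M=m$ or $M=1$, so $M-m=(M-m)/M^2$. The last line therefore equals (11) minus $97\mu$. ∎

**Lemma 4** ([2, Corollary 3.12 and Remark 3.13]). *Let $X$ be a symmetric $p\times p$ matrix whose entries on and above the diagonal are independent and centered. Suppose $|X_{jk}|\le\sigma_*$ and $\max_j\sum_k\mathbb EX_{jk}^2\le\sigma^2$. Then $\|X\|\le C_0(\sigma+\sigma_*\sqrt{\log p})$ with probability at least $1-1/p$, for a universal constant $C_0$.*

### Proof of Theorem 1

Under $\gamma=0$, the martingale residual $r_i=\delta_i-H_0(y_i)$ is independent of $x_i$. It has mean zero and variance $\mathbb EH_0(y_i)=\pi_0$. Hence

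$$
U_n=(n\pi_0)^{-1/2}\sum_ir_ix_i\ \Rightarrow\ N(0,\Sigma).
$$

The full log-likelihood ratio of $\gamma$ against zero is

$$
\sum_i\big\{\delta_i\beta_0^\top x_i-H_0(y_i)(e^{\beta_0^\top x_i}-1)\big\}
=\gamma^\top U_n-\tfrac12\gamma^\top\Sigma\gamma+o_P(1).
$$

This follows from a Taylor expansion, since $\max_i|\beta_0^\top x_i|\to0$ in probability. The laws are thus mutually contiguous, and $U_n\Rightarrow N(\Sigma\gamma,\Sigma)$ under $\gamma$. The standard expansion of the Cox estimator [1] is $\sqrt{n\pi_0}\,\widehat\beta=\Omega U_n+o_P(1)$ under zero. By contiguity it holds under every $\gamma$, which gives the risk $\operatorname{tr}\Omega$.

*Part 1.* We may assume that the asymptotic risk is finite for some $\gamma$. Then $Z_n=\sqrt{n\pi_0}\,\widehat\beta$ is tight under that $\gamma$, and hence under zero. Along a subsequence, $(Z_n,U_n)\Rightarrow(Z,U)$ under zero, with limit law $Q_0$. By Le Cam's third lemma [26, Theorem 6.6], the limit law under any $\gamma$ along this subsequence is

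$$
dQ_\gamma=\exp\big(\gamma^\top U-\tfrac12\gamma^\top\Sigma\gamma\big)\,dQ_0.
$$

Fix $j$ and write $x_i=Bx_{i,\mathcal N_j}+\tilde x_i$ for the Gaussian regression on $x_{i,\mathcal N_j}$. Under zero, the vectors $\tilde x_i$ are independent of $\mathcal D_j$. Given $\mathcal D_j$, the vector $U_n-BU_{n,\mathcal N_j}$ is therefore centered Gaussian, with covariance

$$
\frac{\sum_ir_i^2}{n\pi_0}\operatorname{Cov}(\tilde x_1)\ \longrightarrow\ \operatorname{Cov}(\tilde x_1)
\quad\text{in probability}.
$$

So $U-BU_{\mathcal N_j}$ is independent of $(Z_j,U_{\mathcal N_j})$ under $Q_0$. The conditional law of $Z_j$ given $U$ consequently depends only on $U_{\mathcal N_j}$. It is the same under every $Q_\gamma$, because the likelihood ratio is a function of $U$.

Let $f_j(U_{\mathcal N_j})$ be its mean, which is finite almost everywhere. Jensen's inequality gives

$$
\mathbb E_\gamma|f(U)-\gamma|^2\le\mathbb E_\gamma|Z-\gamma|^2\le\mathrm{AR}(\gamma,\widehat\beta).
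$$

Since $\Omega\in\mathcal M_G$, the map $g(u)=f(u)-\Omega u$ is the required neighborhood rule.

*Part 2.* We have $\nabla\ell(0)=\sum_i\{\delta_i-\widehat H(y_i)\}x_i$, where $\widehat H$ is the Nelson–Aalen estimator. Under zero, $\widehat H$ is uniformly consistent on $[0,1]$, and the outcomes are independent of the predictors. Conditioning on the outcomes and using $D/n\to\pi_0$ gives $\widehat U=U_n+o_P(1)$. Each $\widehat\omega_j$ is consistent by Remark 1. Contiguity and the continuous mapping theorem now give $\sqrt{n\pi_0}\,\widehat\beta^{\,g}\Rightarrow\Omega U+g(U)$ under every $\gamma$. ∎

### Proof of Theorem 2

By Theorem 1, it suffices to prove the two numbered statements.

*Part 1.* The hypothesis implies $\mathbb E_c|g(U)|^2<\infty$ for every $c$. Thus $m(c)=\mathbb E_cg(U)$ is smooth, and we may differentiate under the integral. Its coordinate $m_k$ depends only on $c_{\mathcal N_k}$. By (8) and Jensen's inequality,

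$$
\sum_k\big(m_k^2+2\partial_km_k\big)\le0\quad\text{on }\mathbb R^p.
\tag{12}
$$

Let $j$ lie in no triangle. Then $B=\mathcal N_j\setminus\{j\}$ contains no edge. Let $O$ be the complement of $\mathcal N_j$, fix $c^*\in\mathbb R^p$, and restrict (12) to

$$
c=c^*+s\,e_j+t\,\mathbf 1_B+z,\qquad (s,t)\in\mathbb R^2,\quad z\in\mathbb R^O.
$$

Put $D_j=\partial_s$, put $D_k=\partial_t$ for $k\in B$, and put $D_k=\partial_{z_k}$ for $k\in O$. On this affine space, $\partial_km_k=D_km_k$ for every $k$. For $k\in B$, this holds because $m_k$ depends on no other coordinate in $B$.

Take $f=\chi(s,t)\eta(z)$, where $\chi$ and $\eta$ are Lipschitz with compact support and $\int\eta^2=1$. Omit $\eta$ if $O$ is empty. Multiply (12) by $f^2$, integrate by parts, and complete the squares. This gives

$$
\sum_k\int(m_kf-2D_kf)^2\le4\sum_k\int(D_kf)^2.
$$

The triangle inequality in $L^2$ yields $\int m_j^2f^2\le16\sum_k\int(D_kf)^2$. Since $m_j$ does not depend on $z$,

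$$
\int_{\mathbb R^2}m_j^2\chi^2\le16p\int|\nabla\chi|^2+16\int\chi^2\int|\nabla\eta|^2.
$$

Dilating $\eta$, while keeping $\int\eta^2=1$, sends the last term to zero. Now take

$$
\chi=\min\Big\{1,\Big(1-\frac{\log r}{\log R}\Big)_+\Big\},\qquad r=\sqrt{s^2+t^2}.
$$

This function equals one on the unit disk, and $\int|\nabla\chi|^2=2\pi/\log R$. Letting $R\to\infty$ gives $m_j(c^*)=0$. As $c^*$ was arbitrary, completeness of the Gaussian location family gives $g_j=0$ almost everywhere.

*Part 2.* Direct differentiation gives

$$
|g^B|^2+2\operatorname{div}g^B=-\frac{6+|u_B|^2}{(1+|u_B|^2)^2}<0.
$$

Each $g^B$ is a neighborhood rule because $B$ is a clique. By (9) and convexity of $\Delta(c,\cdot)$, their average has negative excess risk. Its $j$-th coordinate is a strictly negative multiple of $u_j$ whenever $j$ lies in a triangle. ∎

### Proof of Theorem 3

Write $Q_W=I-(I-W)^\top(I-W)=W+W^\top-W^\top W$. By (5) and (9), the regret of $g^W$ at $c$ equals $F(W,cc^\top)$, where

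$$
F(W,\Gamma)=2a\operatorname{tr}W-a^2\operatorname{tr}(\Sigma Q_W)-a^2\operatorname{tr}\{\Gamma(Q_W-J/p)\}.
$$

The inequality $Q_W\succeq J/p$ says that $|(I-W)c|\le|(I-J/p)c|$ for all $c$. For $W\in\mathcal M_G$, this is equivalent to $W\in\mathcal W_G$. Every such $W$ has maximal regret $F(W,0)$. This proves "$\le$" in (6). Since $I\in\mathcal W_G$, it also shows that $\mathcal R_{\rm cen}(a)<\infty$.

For the converse, give $c$ the prior $N(0,\Gamma)$ with $\Gamma\succeq0$. The best estimator of $\gamma_j$ from $U_{\mathcal N_j}$ is its conditional mean, which is linear. Since $I$ and $\Omega$ belong to $\mathcal M_G$, the resulting rule is $g^W$ for some $W\in\mathcal M_G$. Hence

$$
\mathcal R_{\rm cen}(a)\ge\min_{W\in\mathcal M_G}F(W,\Gamma)\qquad\text{for every }\Gamma\succeq0.
$$

The function $F$ is continuous, convex in $W$, and affine in $\Gamma$. Sion's minimax theorem [22] allows us to exchange the infimum over $W$ with the maximum over the compact convex set $\{\Gamma\succeq0:\operatorname{tr}\Gamma\le N\}$. So there is $W_N\in\mathcal M_G$ with

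$$
F(W_N,\Gamma)\le\mathcal R_{\rm cen}(a)+1/N
$$

throughout that set.

The quadratic part of $F(W,0)$ is $a^2\operatorname{tr}(W\Sigma W^\top)$, which is positive definite. The sequence $W_N$ is therefore bounded. Any limit point $W$ satisfies $F(W,\Gamma)\le\mathcal R_{\rm cen}(a)$ for all $\Gamma\succeq0$. Scaling $\Gamma$ forces $Q_W\succeq J/p$, and taking $\Gamma=0$ completes the proof of (6).

For $W\in\mathcal W_G$ we have $Q_W\succeq0$, so

$$
0\le\operatorname{tr}(\Sigma Q_W)\le L\operatorname{tr}Q_W\le2L\operatorname{tr}W.
$$

The upper bound on the regret in (7) follows. If $aL\le1$, so does the lower bound.

If $aL>1$, put $a_0=1/L$. For each $W$, the quantity $F(W,0)/a^2=2\operatorname{tr}W/a-\operatorname{tr}(\Sigma Q_W)$ decreases as $a$ increases past $a_0$, and the preceding estimate no longer compares it with $t(G)$. Accordingly, the lower bound on $\mathcal R_{\rm cen}(a)$ in (7) is asserted only for $0<a\le1/L$, the range used in this paper.

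The remaining claims follow from Lemma 2 and (L1). ∎

### Proof of Theorem 4

By (5), the best amount is $\alpha=p/(p+|c|^2)\in(0,1]$, and its excess risk is $-p^2/(p+|c|^2)$.

*Upper bound.* Apply Lemma 3 with this $\alpha$ to each block of an optimal partition, and add the inequalities. The rule is Lipschitz, so (9) gives

$$
\Delta(c,g)\le\alpha^2(p+|c|^2)-2\alpha p+97\varphi^*(G).
$$

*Lower bound.* Let $K$ be as in Lemma 1, and draw $w\sim N(0,K)$. Let $q$ be the increasing function that carries the standard normal law to the $\chi^2_1$ law. With independent random signs $\epsilon_j$, put

$$
\xi_j=\epsilon_j\sqrt{q(w_j)}.
$$

Each $\xi_j$ is standard normal. Since $K$ vanishes on edges and $w$ is Gaussian, $\xi_j$ is independent of the whole vector $\xi_{\mathcal N_j\setminus\{j\}}$. Our prior is

$$
c=\sqrt L\,\xi+\eta,\qquad \eta\sim N(0,LI-\Sigma)\text{ independent of }(w,\epsilon).
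$$

We first bound the gain of any neighborhood rule. Put $\zeta=(\eta+U-c)/\sqrt L$. Then $\zeta\sim N(0,I)$ is independent of $\xi$, and $U=\sqrt L(\xi+\zeta)$. Gaussian conditioning gives

$$
\mathbb E[\Omega(U-c)\mid\xi,\zeta]=\zeta/\sqrt L.
$$

The pair $(\xi_j,\zeta_j)$ consists of independent standard normals and is independent of $U_{\mathcal N_j\setminus\{j\}}$. Therefore

$$
\mathbb E\big[\{\Omega(U-c)\}_j\mid U_{\mathcal N_j}\big]=\frac{U_j}{2L},\qquad\mathbb EU_j^2=2L.
$$

By (8), every neighborhood rule with finite Bayes risk satisfies

$$
\mathbb E\Delta(c,g)=\sum_j\mathbb E\Big[g_j^2+\frac{g_jU_j}{L}\Big]
\ge-\sum_j\frac{\mathbb EU_j^2}{4L^2}=-\frac p{2L}.
\tag{13}
$$

The same lower bound is trivial when the Bayes risk is infinite.

We next bound the gain of the oracle. Let $X=p+|c|^2$, so that $\mathbb EX=2Lp$. By (13),

$$
\mathcal R_{\rm amt}\ge p^2\Big(\mathbb E\frac1X-\frac1{\mathbb EX}\Big)
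=\frac1{4L^2}\,\mathbb E\frac{(X-\mathbb EX)^2}{X}.
\tag{14}
$$

Put $v=\mathbf 1^\top K\mathbf 1\ge p^2/\vartheta(\bar G)$, $Z=\mathbf 1^\top w/\sqrt v$ and $\kappa=\mathbb E[w_1q(w_1)]$. The variable $Z$ is standard normal, and $\mathbb E[Z\mid w_j]=w_j\,\mathbb E[w_jZ]$. Since $\eta$ is centered and independent of $(w,\epsilon)$,

$$
\mathbb E[(X-\mathbb EX)Z]=L\sum_j\mathbb E[q(w_j)Z]=L\kappa\sqrt v.
$$

Using $\mathbb Eq(w_j)^2=\mathbb EZ^4=3$, we also have

$$
\mathbb E[XZ^2]=Lp+L\sum_j\mathbb E[q(w_j)Z^2]\le4Lp.
$$

The Cauchy–Schwarz inequality and (14) give

$$
\mathcal R_{\rm amt}\ge\frac1{4L^2}\cdot\frac{L^2\kappa^2v}{4Lp}\ge\frac{\kappa^2p}{16L\,\vartheta(\bar G)}.
$$

It remains to bound $\kappa$. Given the sign of $w_1$, the covariance of $w_1$ and $q(w_1)$ is nonnegative, because $q$ is increasing. The median of $\chi^2_1$ is $q(0)<0.46$. The law of total covariance thus gives

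$$
\kappa\ge\sqrt{2/\pi}\,\big(1-\mathbb E[q(w_1)\mid w_1<0]\big)>0.4,
$$

so $\kappa^2/16>1/100$. ∎

### Proof of Corollary 1

By Lemma 2 and Theorems 3 and 4, it suffices to bound $p/\vartheta(\bar G)$ from below and $\varphi^*(G)$ from above by the stated order. Let $A$ be the adjacency matrix.

*Case (a).* The matrix $I+A\in\mathcal Y_{\bar G}$ gives $\vartheta(\bar G)\le d+1$. Any $d/2+1$ consecutive nodes form a clique, so $\varphi^*(G)\le\lceil p/(d/2+1)\rceil\le4p/d$.

*Cases (b) and (c).* Case (b) is case (c) with one community. Let $\rho_{jk}\le\rho$ be the edge probabilities. Define $X$ with zero diagonal by

$$
X_{jk}=\frac{A_{jk}-\rho_{jk}}{1-\rho_{jk}}.
$$

Then $I+X\in\mathcal Y_{\bar G}$. Lemma 4 applies with $\sigma^2=p\rho/(1-\rho)$ and $\sigma_*=1/(1-\rho)$. The assumption on $\rho$ gives $\sigma_*^2\log p\le\sigma^2$. Hence $\vartheta(\bar G)\lesssim\sqrt{p\rho/(1-\rho)}$ with probability tending to one.

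Next put $X'_{jk}=1-A_{jk}/\rho$ for distinct nodes in the same community, and $X'_{jk}=0$ otherwise. The block of $I+X'$ indexed by a community $B$ belongs to $\mathcal Y_{G[B]}$. Lemma 4 applies with $\sigma^2=p(1-\rho)/\rho$ and $\sigma_*=1/\rho$, and again $\sigma_*^2\log p\le\sigma^2$. Summing over the communities gives $\varphi^*(G)\lesssim\sqrt{p(1-\rho)/\rho}$ with probability tending to one.

*Case (d).* The matrix $A^2$ has diagonal $d$ and vanishes on edges. Hence

$$
(1+\sqrt d)I-\frac{\sqrt d}{2}\Big(I-\frac A{\sqrt d}\Big)^2\in\mathcal Y_{\bar G},
$$

which gives $\vartheta(\bar G)\le1+\sqrt d$. The matrix $J-pA/d\in\mathcal Y_G$ gives $\varphi(G)\le2p/\sqrt d$. ∎
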